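# OPTIMAL UNIFORM APPROXIMATION BY ULTRACONTRACTIVE HEAT KERNELS: GIROSI'S ESTIMATE WITHOUT VC DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K_\sigma(x,t)$ be a Markov transition density on a $\sigma$-finite measure space, substochastic in both variables, with $K_\sigma\le A\sigma^{-\nu/2}$. We show that a superposition of total variation one of the normalized kernels, with arbitrary centers and times, is approximated uniformly by $n$ of them with error at most $C\min\{\sqrt{h/n},\,2^\nu/n\}$, where $h=4+\nu\ln(\nu+2)$ and $C$ is absolute. No metric, symmetry, smoothness or VC bound is assumed. For large $\nu$ the first bound is optimal over this class of kernels when $h\le n\le e^{\nu/50}$. The order $1/n$ is optimal already for Gaussians. Applications include the uniform rate $n^{-1/p}$ for the associated Sobolev spaces $\mathcal L^p_s$, $s>\nu/p$, the rate $n^{-s/\nu}$ on probability spaces, and the exact endpoint Besov estimate for uniform approximation by Gaussians on $\mathbb R^d$.

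## 1. Introduction

Girosi [5] observed that an integral representation of a function can be read as an expected risk. The uniform laws of large numbers of statistical learning theory (SLT) then give sup-norm approximations by finite sums. His main example is a superposition of Gaussians on $\mathbb R^d$ with different centers and variances. Balls have VC dimension $d+1$, and so $n$ Gaussians give an error $O(\sqrt{(d/n)\ln(n/d)})$. Kon, Raphael and Williams [16] carried this estimate to the Sobolev spaces $\mathcal L^p_s(\mathbb R^d)$, $s>d+2-2/p$, in a weighted supremum norm. They also pointed to the $V_\gamma$ dimension as a possible substitute for the VC dimension, which is hard to compute.

We ask which property of the Gaussian is needed for such estimates, and whether the sampling rate is the true rate. We show that it suffices to have a heat kernel, substochastic in both variables, which satisfies
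$$K_\sigma(x,t)\le A\sigma^{-\nu/2}.\tag{1}$$
For every such kernel, a superposition of total variation one of the functions $K_\sigma(\cdot,t)/(A\sigma^{-\nu/2})$ has an $n$-term uniform approximation with error at most
$$\delta_n=\min\left\{102\sqrt{\frac hn},\ \frac{65\cdot 2^\nu}{n+1}\right\},\qquad h=4+\nu\ln(\nu+2).\tag{2}$$
Both regimes occur. For large $\nu$, the worst-case error has exactly the order of the first term when $h\le n\le e^{\nu/50}$, including the factor $\ln\nu$. For fixed $\nu$ and large $n$, the sampling rate always gives way to $1/n$.

For a symmetric semigroup, (1) is equivalent to a Nash inequality, and for $\nu>2$ to a Sobolev inequality [2, 25]. Thus that one inequality implies rates of nonlinear uniform approximation for all the Sobolev spaces $\mathcal L^p_s$ with $1\le p<\infty$ and $s>\nu/p$. The Cwikel–Lieb–Rozenblum eigenvalue bound is known to hold in similar generality [17].

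Earlier results use the geometry of the underlying space. Girosi's method was developed with Rademacher averages in [6], and dimension-dependent bounds for Gaussian networks are studied in [13]. For set systems of VC dimension $v>1$, discrepancy theory improves the sampling rate to $n^{-1/2-1/(2v)}$ [19]. The bounds of [21] require covering numbers and a smooth kernel. Approximation on manifolds and Dirichlet spaces has been based on volume conditions and Gaussian off-diagonal estimates [15, 20]. On $\mathbb R^d$ the closest result is that of Hangelbroek and Ron [8] (see also [7]). They obtain the uniform rate $n^{-s/d}$ by Gaussians on the Besov space $B^s_{p,q}$, where $p=d/s$ and $1/q=1+1/p$. Our general theorem enlarges $q$ to $\min(p,1)$, which is best possible.

The difficulty is that all times $\sigma$ occur at once, so that small errors from many scales can add up at one point. We write the sampling error as the expectation of a sum along the path of the Markov process. Along each path we confine the sum to a bounded interval by rejecting a small fraction of its terms. The Markov property makes the rejected part a new superposition of heat kernels with smaller mass, which can be sampled again.

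The paper is arranged as follows. Section 2 contains the definitions and the tools from SLT. In Section 3, Theorems 2 and 4 give the two bounds in (2), and Theorem 5 gives the lower bound. Section 4 treats Sobolev spaces, and then Gaussians and Poisson kernels on $\mathbb R^d$.

## 2. Heat Kernel and SLT Background and Definitions

Let $(X,m)$ be a $\sigma$-finite measure space. Functions are real-valued. For functions being approximated, $\|\cdot\|_\infty$ denotes the supremum over all of $X$.

**Definition 1.** *A heat kernel is a jointly measurable function $K_\sigma(x,t)\ge0$ such that, for all $\sigma,\tau>0$ and $x,t\in X$,*
$$\int K_\sigma(x,y)\,dm(y)\le1,\qquad K_{\sigma+\tau}(x,t)=\int K_\sigma(x,y)K_\tau(y,t)\,dm(y).$$
*It is doubly substochastic if also $\int K_\sigma(y,t)\,dm(y)\le1$. It has dimension $\nu>0$, with constant $A$, if it is doubly substochastic and (1) holds for all $\sigma,x,t$.*

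We write $P_\sigma\lambda(x)=\int K_\sigma(x,t)\lambda(t)\,dm(t)$. In the doubly substochastic case $P_\sigma$ is a contraction of every $L^p$. The Gaussian kernel on $\mathbb R^d$ has dimension $d$.

**Definition 2.** *Fix a measurable majorant $M(\sigma,t)\in(0,\infty)$ with $K_\sigma(x,t)\le M(\sigma,t)$ for all $x$. The units are the functions*
$$\varphi_z(x)=\frac{K_\sigma(x,t)}{M(\sigma,t)},\qquad z=(\sigma,t).$$
*The kernel space $F_K$ consists of the functions $f_\Lambda=\int\varphi_z\,d\Lambda(z)$, where $\Lambda$ is a signed measure of finite total variation $\|\Lambda\|$. Its norm is $\|f\|_{F_K}=\inf\{\|\Lambda\|:f=f_\Lambda\}$. The $n$-term error is*
$$E_n(f)=\inf_{c_i,z_i}\Big\|f-\sum_{i=1}^nc_i\varphi_{z_i}\Big\|_\infty,\qquad n\ge0.$$

Clearly $\|f\|_\infty\le\|f\|_{F_K}$. For a kernel of dimension $\nu$ we always take $M(\sigma,t)=M(\sigma)=A\sigma^{-\nu/2}$.

As in [5, 16], we regard $x$ as the parameter and $z$ as the variable.

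**Definition 3** ([1]). *The $V_\gamma$ dimension of the units is the supremum of the integers $n$ for which there are $z_1,\dots,z_n$ and $\alpha\in\mathbb R$ with the following property. For each $\epsilon\in\{\pm1\}^n$, some $x$ satisfies $\epsilon_i(\varphi_{z_i}(x)-\alpha)\ge\gamma$ for all $i$.*

The number $\nu$ does not bound the VC dimension. Indeed, the symmetric random walk on any finite graph, killed at rate one, has dimension $\nu$ for every $\nu$ with a suitable $A$. For small $\sigma$, the level sets of its kernel include the closed neighborhoods of all vertices.

**The Markov chain.** Given $0<\tau_1\le\dots\le\tau_n$, let $Y_1,\dots,Y_n$ be the positions at these times of the process with transition density $K$ started at $x$. We write $\mathbf E_x$ for the expectation. Missing mass goes to an absorbing state, at which all functions on $X$ are set equal to zero. The density of $Y_i$ on $X$ is $K_{\tau_i}(x,\cdot)$. The law of $(Y_i,\dots,Y_n)$ given $Y_i=y$ is defined by the transition kernels and *does not depend on $x$*.

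**Symmetrization.** We use the second-sample argument of Vapnik and Chervonenkis [24] in the form of an identity. Let $\|\Lambda\|=1$ and $d\Lambda=c(z)\,d|\Lambda|$, where $c(z)=\pm1$. Draw $\mathbf z=(z_i)_{i=1}^n$ and $\mathbf z'=(z'_i)_{i=1}^n$ independently from $|\Lambda|^n$, and let $\epsilon_i$ be independent uniform signs. Set $(z_i^+,z_i^-)=(z_i',z_i)$ if $\epsilon_i=1$, and $(z_i^+,z_i^-)=(z_i,z'_i)$ otherwise. With $T(\epsilon,\mathbf z)=\sum_i\epsilon_ic(z_i)\varphi_{z_i}$, we have
$$nf_\Lambda-\sum_{i=1}^nc(z_i)\varphi_{z_i}=\mathbb E_{\epsilon,\mathbf z'}\big[T(\epsilon,\mathbf z^+)-T(\epsilon,\mathbf z^-)\big].\tag{3}$$
Both $(\epsilon,\mathbf z^+)$ and $(\epsilon,\mathbf z^-)$ have the law of $(\epsilon,\mathbf z)$. For fixed $\mathbf z$, the signs $\epsilon_ic(z_i)$ are again independent and uniform.

The majorants and decompositions that we insert in (3) are obtained by sorting the times and integrating jointly measurable functions. They are therefore measurable in all parameters.

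We also use Khintchine's inequality,
$$\mathbb E\Big|\sum\epsilon_iw_i\Big|^r\le\Big(r\sum w_i^2\Big)^{r/2},\qquad r\ge2.$$
The following theorem is needed only for the lower bound.

**Theorem 1** (Haussler–Welzl [9]). *Consider a family of subsets of a finite probability space with VC dimension at most $v\ge1$, and let $0<\eta\le1/2$. Then some set of at most $C(v/\eta)\ln(v/\eta)$ points meets every member of probability at least $\eta$. The constant $C$ is absolute.*

## 3. Extending Girosi's Estimate to Heat Kernels

Our first result keeps the form of Girosi's approximation, with independent nodes and equal weights up to sign.

**Theorem 2.** *Let $K$ have dimension $\nu$, and let $h=4+\nu\ln(\nu+2)$. For all $z_1,\dots,z_n$,*
$$\mathbb E_\epsilon\Big\|\sum_{i=1}^n\epsilon_i\varphi_{z_i}\Big\|_\infty\le51\sqrt{hn}.\tag{4}$$
*The $V_\gamma$ dimension of the units is at most $51^2h/\gamma^2$. If $\Lambda\neq0$ and the $z_i$ are drawn independently from $|\Lambda|/\|\Lambda\|$, then, in outer expectation,*
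$$\mathbb E\Big\|f_\Lambda-\frac{\|\Lambda\|}{n}\sum_{i=1}^nc(z_i)\varphi_{z_i}\Big\|_\infty\le102\,\|\Lambda\|\sqrt{\frac hn}.\tag{5}$$

**Proof:** The argument is a form of chaining in which killing rates take the place of nets.

*Step 1.* Order the $z_i=(\sigma_i,t_i)$ by increasing $\sigma_i$, and put
$$\tau_i=\frac{\sigma_i}{\nu+2},\qquad a_i(y)=\frac{K_{\sigma_i-\tau_i}(y,t_i)}{2M(\sigma_i)}.$$
Since $(1+\frac1{\nu+1})^{\nu/2}<2$ and $(\nu+2)^{\nu/2}\le e^h$,
$$0\le a_i\le1,\qquad M(\tau_i)\int a_i\,dm\le e^h,\qquad\varphi_{z_i}(x)=2\mathbf E_xa_i(Y_i).\tag{6}$$
Write $\xi_i=a_i(Y_i)$, and for $0\le\kappa\le1$ define
$$S_\kappa=\sum_i\epsilon_i\xi_i\prod_{l<i}(1-\kappa\xi_l).$$
The sum in (4), evaluated at $x$, is $2\mathbf E_xS_0$. Telescoping gives
$$\sum_i\kappa\xi_i\prod_{l<i}(1-\kappa\xi_l)\le1.\tag{7}$$
In particular $|S_1|\le1$.

*Step 2.* Let $0\le\kappa'<\kappa\le1$. Expanding the difference of the two products gives the resolvent identity
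$$S_{\kappa'}-S_\kappa=(\kappa-\kappa')\sum_j\xi_j\prod_{l<j}(1-\kappa\xi_l)\Big[\sum_{i>j}\epsilon_i\xi_i\prod_{j<l<i}(1-\kappa'\xi_l)\Big].$$
Let $W_j(y)$ be the expectation of the bracket given $Y_j=y$. It does not depend on $x$. It has the form $\sum_{i>j}\epsilon_iw_{ji}(y)$ with $0\le w_{ji}\le1$. By (7) applied to the indices after $j$, we have $\sum_iw_{ji}\le\min(n,1/\kappa')$.

Define measures on $X$ by
$$\pi_j(U)=\mathbf E_x\Big[\mathbf 1_{\{Y_j\in U\}}\,\kappa\xi_j\prod_{l<j}(1-\kappa\xi_l)\Big].$$
Their masses add up to at most one by (7), and $d\pi_j\le\kappa M(\tau_j)a_j\,dm$. The Markov property and Hölder's inequality give
$$|\mathbf E_x(S_{\kappa'}-S_\kappa)|\le\sum_j\int|W_j|\,d\pi_j\le\Big(\kappa\sum_jM(\tau_j)\int|W_j|^ha_j\,dm\Big)^{1/h}.\tag{8}$$
The right side is independent of $x$. By Jensen's inequality, Khintchine's inequality and (6), its mean over $\epsilon$ is at most
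$$e\,(\kappa n)^{1/h}\sqrt{h\min(n,1/\kappa')}.\tag{9}$$

*Step 3.* Let $2^J\le n<2^{J+1}$, and apply (8) to consecutive terms of the sequence $1,\frac12,\dots,2^{-J},0$. When $\kappa=2^{-k}$ we have $\kappa n\ge1$ and $\min(n,1/\kappa')\le2^{k+1}$. Since $h\ge4$, the bounds (9) add up to at most
$$e\sqrt{2hn}\sum_{k=0}^J(2^k/n)^{1/4}\le25\sqrt{hn}.$$
The norm in (4) thus has a measurable majorant of mean at most $2+50\sqrt{hn}\le51\sqrt{hn}$. This proves (4), and inserting the majorant in (3) proves (5).

Finally, suppose $z_1,\dots,z_n$ are as in Definition 3. Then $\sup_x\sum_i\epsilon_i\varphi_{z_i}(x)\ge\gamma n+\alpha\sum_i\epsilon_i$ for every $\epsilon$. Averaging gives $\gamma n\le51\sqrt{hn}$. ■

To go beyond the sampling rate we use the Metropolis walk on an interval. Walks that omit steps in order to preserve a fixed law were used in discrepancy theory by Liu, Sah and Sawhney [18]. Here a separate walk is run backwards along each path of the Markov process.

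**Lemma 3.** *Let $b>0$. There are Borel functions $u,r_1,\dots,r_n$ of $(\epsilon,\xi)\in\{\pm1\}^n\times\mathbb R^n$ such that*
$$\sum_i\epsilon_i\xi_i=u+\sum_ir_i,\qquad|u|\le b,\qquad|r_i|\le|\xi_i|,\qquad\mathbb E_\epsilon|r_i|\le\frac{\xi_i^2}{2b},$$
*and $r_i$ depends only on the pairs $(\epsilon_j,\xi_j)$ with $j\ge i$.*

**Proof:** Let $Z_{n+1}$ be uniform on $[-b,b]$ and independent of $\epsilon$. For $i=n,\dots,1$, put $Z_i=Z_{i+1}+\epsilon_i\xi_i$ if this point lies in $[-b,b]$. Otherwise reject the step and put $Z_i=Z_{i+1}$.

Each $Z_i$ is uniform. Indeed, $Z_{i+1}$ is independent of $\epsilon_i$. If it is uniform, then for bounded Borel $g$,
$$\mathbb E[g(Z_i)-g(Z_{i+1})]=\frac1{4b}\sum_\pm\int_{|y|\le b,\ |y\pm\xi_i|\le b}[g(y\pm\xi_i)-g(y)]\,dy=0,$$
since a translation turns one integral into the negative of the other.

It follows that step $i$ is rejected with probability at most $|\xi_i|/(2b)$. Let $R_i=\epsilon_i\xi_i$ if it is rejected, and $R_i=0$ otherwise. Then
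$$\sum_i\epsilon_i\xi_i=Z_1-Z_{n+1}+\sum_iR_i.$$
Let $u$ and $r_i$ be the averages of $Z_1$ and $R_i$ over $Z_{n+1}$, with $\epsilon$ fixed. As $Z_{n+1}$ has mean zero, all the assertions follow. ■

The main theorem needs less than (1). For any heat kernel and any majorant, let
$$D=\max\Big\{1,\ \sup_{\sigma,t}\frac1{M(\sigma,t)^2}\int M(\sigma/2,y)\,K_{\sigma/2}(y,t)^2\,dm(y)\Big\}.\tag{10}$$
If $K$ has dimension $\nu$, then $D\le M(\sigma/2)^2/M(\sigma)^2=2^\nu$. If it is also symmetric, then $\int K_{\sigma/2}(y,t)^2dm(y)=K_\sigma(t,t)$, and so $D\le2^{\nu/2}$.

**Theorem 4.** *Let $K$ be a heat kernel with a majorant for which $D<\infty$. Then for all $f\in F_K$ and $n\ge0$,*
$$E_n(f)\le\frac{65D}{n+1}\,\|f\|_{F_K}.$$

**Proof:** *Step 1.* Fix $z_1,\dots,z_n$ and $b>0$. We claim that for each $\epsilon$ there are a function $U$ and a signed measure $\Theta$ with
$$\sum_i\epsilon_i\varphi_{z_i}=U+f_\Theta,\qquad\|U\|_\infty\le b,\qquad\mathbb E_\epsilon\|\Theta\|\le\frac{nD}{2b}.\tag{11}$$
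Order the $z_i$ by increasing $\sigma_i$, and put
$$\tau_i=\frac{\sigma_i}2,\qquad a_i(y)=\frac{K_{\tau_i}(y,t_i)}{M(\sigma_i,t_i)}.$$
Then $\varphi_{z_i}(x)=\mathbf E_xa_i(Y_i)$. Apply Lemma 3 on each path with $\xi_i=a_i(Y_i)$, and set $U(x)=\mathbf E_xu$.

For fixed $\epsilon$, the term $r_i$ is a function of $Y_i,\dots,Y_n$, and it vanishes if $Y_i$ is the absorbing state. Its expectation $\rho_i(y)$ given $Y_i=y$ therefore does not depend on $x$, and
$$\mathbf E_xr_i=\int K_{\tau_i}(x,y)\rho_i(y)\,dm(y),\qquad\mathbb E_\epsilon|\rho_i(y)|\le\frac{a_i(y)^2}{2b}.$$
Thus $\mathbf E_xr_i=f_{\Theta_i}(x)$, where $\Theta_i$ is the measure $M(\tau_i,y)\rho_i(y)\,dm(y)$ on $\{\tau_i\}\times X$. By (10), $\mathbb E_\epsilon\|\Theta_i\|\le D/(2b)$. Taking $\Theta=\sum_i\Theta_i$ proves (11).

*Step 2.* Let $\|\Lambda\|=1$. Apply (11), with $b=4D$, to both terms on the right of (3). Averaging the functions and the measures over $\epsilon$ and $\mathbf z'$ gives
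$$nf_\Lambda-\sum_ic(z_i)\varphi_{z_i}=U_{\mathbf z}+f_{\Theta_{\mathbf z}},\qquad\|U_{\mathbf z}\|_\infty\le8D,\qquad\mathbb E_{\mathbf z}\|\Theta_{\mathbf z}\|\le\frac n4.$$
Choose a sample with $\|\Theta_{\mathbf z}\|\le n/4$ and divide by $n$. By homogeneity, for every $\Lambda$ and $n\ge1$ there are an $n$-term sum $g$ and a measure $\Lambda'$ such that
$$\|f_\Lambda-g-f_{\Lambda'}\|_\infty\le\frac{8D}n\|\Lambda\|,\qquad\|\Lambda'\|\le\frac14\|\Lambda\|.\tag{12}$$

*Step 3.* The case $n=0$ is trivial. For $n\ge1$, choose $J\ge0$ with $2^{J+1}\le n+1<2^{J+2}$. Apply (12) to $\Lambda$ with $2^J$ terms, then to $\Lambda'$ with $2^{J-1}$ terms, and so on down to one term. This uses $2^{J+1}-1\le n$ units. For $\|\Lambda\|=1$ the total error, including the last remainder, is at most
$$\sum_{k=0}^J4^{-k}\frac{8D}{2^{J-k}}+4^{-J-1}\le\Big(16D+\frac14\Big)2^{-J}\le\frac{65D}{n+1}.\qquad■$$

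**Remarks:** The approximation of $f_\Lambda$ constructed above has $\sum|c_i|\le\frac43\|\Lambda\|$, so it does not rely on cancellation between large coefficients.

Theorems 2 and 4 together show that, for a kernel of dimension $\nu$ and $n\ge1$,
$$E_n(f)\le\delta_n\|f\|_{F_K},\tag{13}$$
with $\delta_n$ as in (2).

We next show that, until $n$ is exponentially large, no choice of nodes and coefficients improves on Theorem 2 in general.

**Theorem 5.** *There are absolute constants $c,\nu_0>0$ with the following property. If $\nu\ge\nu_0$ and $1\le n\le e^{\nu/50}$, then there are a heat kernel of dimension $\nu$ on a finite set and a function $f$ with $\|f\|_{F_K}\le1$ such that*
$$E_n(f)\ge c\min\Big\{1,\sqrt{\frac{\nu\ln\nu}n}\Big\}.$$

In particular, a bound $C_\nu/n$ valid for all kernels of dimension $\nu$ forces $C_\nu$ to grow exponentially in $\nu$.

**Proof:** Let $B=\lceil\ln\nu\rceil$, $q=2\lceil2n/B\rceil$ and $k=\min\{q/2,\lfloor\nu/100\rfloor\}$. Then $Bq\ge4n$ and $q\le6n$.

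*Step 1.* There is a list $R$ of vectors in $\{\pm1\}^q$, with repetitions, such that:

(a) every vector in the list, and its negative, occurs exactly $2n+1$ times;

(b) if at least $q/2$ coordinates of $w\in\mathbb R^q$ equal $1$, then $\max_{r\in R}\langle w,r\rangle\ge\frac14\sqrt{kq}$;

(c) the length $|R|$ is at most $e^{\nu/10}$.

To see this, take $w$ as in (b) and let $r$ be uniform on the cube. Divide $q/2$ of the coordinates where $w$ equals $1$ into $k$ groups, each of size at least $q/(4k)$. By the Paley–Zygmund inequality and symmetry, the sum of $r$ over a group is at least half the square root of its size with probability at least $3/32$. The other coordinates contribute a nonnegative amount with probability at least $1/2$.

Hence the half-space $\langle w,r\rangle\ge\frac14\sqrt{kq}$ has probability at least $2^{-5k}$. Half-spaces have VC dimension $q+1$, so by Theorem 1 some set of $Cq\nu2^{5k}$ points meets all these half-spaces. Add the negatives and repeat each vector $2n+1$ times. The resulting list has length at most $C\nu n^22^{\nu/20}$, which gives (c) for large $\nu$.

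*Step 2.* We construct a process that forgets its starting point in two stages. For a large integer $N$, let $X$ consist of layers numbered $0,\dots,N$. A layer is a copy of

- $\Omega_1=R^B$, if its number is less than $N/\sqrt\nu$;
- $\Omega_2=\{1,\dots,B\}\times R$, if its number is in $[N/\sqrt\nu,N/2)$;
- $\Omega_3=\{1,\dots,B\}\times\{1,\dots,q\}\times\{\pm1\}$, otherwise.

Repeated entries of $R$ count as different labels. On each layer, $m$ is the uniform probability measure.

The process moves to the next layer at rate one and is killed on leaving layer $N$. It keeps its label except at the two changes of type. At the first, $(r^1,\dots,r^B)$ becomes $(j,r^j)$ with $j$ uniform. At the second, $(j,r)$ becomes $(j,i,r_i)$ with $i$ uniform. By (a), every move carries the uniform measure to the uniform measure, so the kernel is doubly substochastic.

If $t$ lies $\ell\ge0$ layers after $x$, then
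$$K_\sigma(x,t)=e^{-\sigma}\frac{\sigma^\ell}{\ell!}\,\rho(x,t),$$
where $\rho(x,\cdot)$ is the density of the label after $\ell$ moves. We have $\rho\le\rho_*$ and $\ell\le uN$, with the following values.

| Positions | $\rho_*$ | $u$ |
|---|---|---|
| $x,t$ of type $\Omega_1$ | $e^{B\nu/10}$ | $\nu^{-1/2}$ |
| $t$ of type $\Omega_2$ | $Be^{\nu/10}$ | $1/2$ |
| $x,t$ of type $\Omega_3$ | $2Bq$ | $1/2$ |
| $x$ of type $\Omega_2$, $t$ of type $\Omega_3$ | $2B$ | $1-\nu^{-1/2}$ |
| $x$ of type $\Omega_1$, $t$ of type $\Omega_3$ | $2$ | $1$ |

Let $\mu_\ell=\max_\sigma\sigma^{\nu/2}e^{-\sigma}\sigma^\ell/\ell!$. The maximum is attained at $\sigma=\ell+\nu/2$, and Stirling's formula gives $\mu_\ell\sim(2\pi)^{-1/2}\ell^{(\nu-1)/2}$ as $\ell\to\infty$. Consequently
$$\max_{\ell\le uN}\mu_\ell/\mu_N\to u^{(\nu-1)/2}\qquad(N\to\infty).$$
For large $\nu$, the product $\rho_*u^{(\nu-1)/2}$ is at most $1$ in the first four rows, and it equals $2$ in the last. We can therefore fix $N$ so that $K$ has dimension $\nu$ with $A=3\mu_N$.

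*Step 3.* Let $\varphi_{j,i,\pm}$ be the unit with time $N+\nu/2$ and center $(j,i,\pm1)$ in layer $N$. On layer $0$ it equals $\frac13(1\pm r_i^j)$. Put
$$f=\frac1{2Bq}\sum_{j,i}(\varphi_{j,i,+}-\varphi_{j,i,-}).$$
Then $\|f\|_{F_K}\le1$, and $f=\frac1{3Bq}\sum_{j,i}r_i^j$ on layer $0$.

On that layer, every unit is a multiple of a function of one of three kinds:

- the indicator of one point;
- the indicator that $r^j$ is a specified entry of the list, for one $j$;
- a function $1\pm r^j_i$.

Let $g$ be any $n$-term sum, and prescribe any $B$ vectors occurring in $R$. By (a), each has at least $n+1$ copies that avoid the terms of $g$ of the second kind. Among the resulting points, at least one also avoids the terms of the first kind. At that point
$$f-g=c_0+\frac1{3Bq}\sum_j\langle w^j,r^j\rangle.$$
Here $c_0$ and the vectors $w^j$ depend only on $g$, and all but at most $n$ of the $Bq$ coordinates of the $w^j$ equal $1$.

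Since $Bq\ge4n$, at least $B/2$ of the $w^j$ satisfy the hypothesis of (b). For the others, the maximum in (b) is nonnegative by (a). We may also negate all the $r^j$, so $c_0$ cannot reduce the largest absolute value. Therefore
$$\|f-g\|_\infty\ge\frac1{3Bq}\cdot\frac B2\cdot\frac{\sqrt{kq}}4=\frac1{24}\sqrt{\frac kq}.$$
As $q\le4n/B+2$, we have $k/q\ge c\min\{1,\nu B/n\}$, which completes the proof. ■

## 4. Applications

We first pass from measures to $L^p$ densities. This requires no weight in the supremum norm. In the statements below, $n\ge1$.

**Lemma 6.** *Let $K$ have dimension $\nu$ and let $1\le p<\infty$. Suppose $f=\int P_\sigma\lambda_\sigma\,dw(\sigma)$, where $w$ is a positive $\sigma$-finite measure and $\lambda_\sigma(t)$ is jointly measurable. Then*
$$E_n(f)\le2\int(\delta_nM(\sigma))^{1/p}\|\lambda_\sigma\|_{L^p}\,dw(\sigma).$$

**Proof:** Denote the integrand by $\theta_\sigma$, and split $\lambda_\sigma$ according to whether $|\lambda_\sigma|\le\theta_\sigma$. The small values contribute a function of supremum norm at most $\int\theta_\sigma\,dw$. When $\theta_\sigma>0$, the large values have $L^1$ norm at most
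$$\theta_\sigma^{1-p}\|\lambda_\sigma\|_{L^p}^p=\frac{\theta_\sigma}{\delta_nM(\sigma)}.$$
They therefore contribute a function of $F_K$ norm at most $\delta_n^{-1}\int\theta_\sigma\,dw$. Apply (13) to that function. ■

**Definition 4.** *For a doubly substochastic heat kernel and $s>0$, let*
$$J_s=\frac1{\Gamma(s/2)}\int_0^\infty\sigma^{s/2-1}e^{-\sigma}P_\sigma\,d\sigma,\qquad\mathcal L^p_s=J_sL^p.$$
*We also use the Lorentz norm $\|\lambda\|_{L^{p,1}}=\int_0^\infty m(|\lambda|>u)^{1/p}\,du$.*

If $P_\sigma=e^{-\sigma L}$, then $J_s=(I+L)^{-s/2}$. For $L=-\Delta$ these are the Sobolev spaces of [5, 16].

**Theorem 7.** *Let $K$ have dimension $\nu$ with constant $A$, and let $f=J_s\lambda$.*

*(i) If $1\le p<\infty$ and $s>\nu/p$, then*
$$E_n(f)\le\frac{2\,\Gamma\big(\frac s2-\frac\nu{2p}\big)}{\Gamma(\frac s2)}\,(A\delta_n)^{1/p}\,\|\lambda\|_{L^p}.$$

*(ii) If $1<p<\infty$ and $s=\nu/p$, then*
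$$E_n(f)\le\frac p{(p-1)\,\Gamma(1+\frac s2)}\,(A\delta_n)^{1/p}\,\|\lambda\|_{L^{p,1}}.$$

*In both cases the rate is $O(n^{-1/p})$.*

**Proof:** Part (i) is Lemma 6 with $\lambda_\sigma=\lambda$ and the measure $w$ from Definition 4.

For (ii), write $\lambda=\int_0^\infty g_u\,du$ with $g_u=\operatorname{sgn}(\lambda)\mathbf 1_{\{|\lambda|>u\}}$. Split the integral defining $J_sg_u$ at the time $\sigma_u$ given by
$$\sigma_u^{\nu/2}=A\delta_n\,m(|\lambda|>u).$$
The supremum norm of the part with $\sigma\le\sigma_u$ and the $F_K$ norm of the other part are at most, respectively,
$$\frac{2\sigma_u^{s/2}}{s\,\Gamma(s/2)}\qquad\text{and}\qquad\frac{2\sigma_u^{s/2}}{\delta_n(\nu-s)\Gamma(s/2)}.$$
Integrate both parts over $u$, and apply (13) to the second integral. Since $\nu/(\nu-s)=p/(p-1)$, this gives (ii). ■

On a probability space, additional smoothness improves the rate without saturation.

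**Theorem 8.** *Let $m(X)=1$. Let $K$ be a doubly substochastic heat kernel satisfying (1) for $0<\sigma\le1$. If $1\le p\le\infty$ and $s>\nu/p$, then*
$$E_n(J_s\lambda)\le Cn^{-s/\nu}\|\lambda\|_{L^p},$$
*where $C$ depends only on $A,\nu,s,p$.*

**Proof:** We may assume $p<\infty$, since $L^\infty$ is contained in every $L^p$. Put
$$e_k(\sigma,p)=\sup\{E_k(P_\sigma\lambda):\|\lambda\|_{L^p}\le1\}.$$

*Step 1.* The semigroup law gives $K_\sigma\le A$ for $\sigma\ge1$. Hence $e^{-\sigma}K_\sigma$ has dimension $\nu$ with constant $C_\nu A$, and it has the same $k$-term sums as $K$. By Theorem 4,
$$e_k(\sigma,1)\le\frac{C\sigma^{-\nu/2}}{k+1},\qquad\sigma\le1,\quad k\ge0.$$

Suppose $P_\sigma\lambda=g+u$, where $g$ is a $k$-term sum. Then $P_\tau g$ is again a $k$-term sum, and $\|u\|_{L^1}\le\|u\|_\infty$. Approximating $P_\tau u$ by $l$ further terms shows that
$$e_{k+l}(\sigma+\tau,1)\le e_k(\sigma,1)\,e_l(\tau,1).$$
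Thus $e_k(\sigma,1)\le e_{\lfloor k/r\rfloor}(\sigma/r,1)^r$ for every integer $r\ge1$.

Splitting $\lambda$ at any level $\theta>0$ gives $e_k(\sigma,p)\le\theta+\theta^{1-p}e_k(\sigma,1)$, and so $e_k(\sigma,p)\le2e_k(\sigma,1)^{1/p}$. Altogether,
$$e_k(\sigma,p)\le C_r\Big(\frac{\sigma^{-\nu/2}}{k+1}\Big)^{r/p},\qquad\sigma\le1,\quad k\ge0,\quad r=1,2,\dots\tag{14}$$

*Step 2.* Let $\alpha=s/\nu$ and $x_j=2^{j\nu/2}/n$. Divide the integral for $J_s$ at the times $2^{-j}$, $j\ge0$. This gives $J_s=\sum_{j\ge0}P_{2^{-j}}T_j$, where
$$\|T_j\|_{L^p\to L^p}\le C2^{-js/2}=C(nx_j)^{-\alpha}.$$
Choose $0<\eta\le1/2$ with $(1+\eta)/p<\alpha$. Give the $j$th summand
$$k_j=\big\lfloor cn\min(x_j,1/x_j)^\eta\big\rfloor$$
terms, where $c=c(\nu,\eta)>0$ is small enough that $\sum_jk_j\le n$.

Let $\|\lambda\|_{L^p}\le1$. If $x_j\ge1$, then (14) with $r=1$ bounds the error of this summand by $Cn^{-\alpha}x_j^{(1+\eta)/p-\alpha}$. If $x_j<1$, then $2^{j\nu/2}/(k_j+1)\le x_j^{1/2}/c$, and (14) with a fixed $r\ge4\alpha p$ bounds the error by $Cn^{-\alpha}x_j^\alpha$. Both bounds are summable geometric sequences, with total at most $Cn^{-\alpha}$. ■

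**Remark.** The order in Theorem 8 cannot be improved under its hypotheses. Take $N=n+1$ points of mass $1/N$, and let $K_\sigma(x,t)=N\exp(-\sigma N^{2/\nu})\mathbf 1_{\{x=t\}}$. Then (1) holds with $A$ depending only on $\nu$. Every $n$-term sum vanishes at some point, so $E_n(J_s1)\ge(1+N^{2/\nu})^{-s/2}$.

Known forms of (1) make Theorems 2, 4 and 7 applicable to the following kernels.

- The Dirichlet heat kernel of $-\operatorname{div}(a\nabla)+b\cdot\nabla+V$ on any open subset of $\mathbb R^d$, with smooth bounded coefficients, $a\ge I$, $\operatorname{div}b=0$ and $V\ge0$. Nash's argument [22] gives $\nu=d$, with $A$ depending only on $d$. Our bounds are thus independent of the domain, the size and oscillation of $a$, and the strength of the drift.
- The heat kernel of a complete, simply connected $d$-dimensional manifold of nonpositive curvature. Here $\nu=d$ and $A$ depends only on $d$, by the Sobolev inequality of [10]. Volume doubling may fail.
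- The continuous-time simple random walk on a Cayley graph whose balls of radius $r\ge1$ have at least $cr^\nu$ elements [25].

Our last application concerns the Gaussian and Poisson kernels on $\mathbb R^d$. Their Fourier transforms are $\exp(-\sigma|\omega|^\beta)$ with $\beta=2$ and $\beta=1$, and their dimension is $2d/\beta$.

Let $\{\psi_I\}$ be the Meyer wavelet system, normalized as $\psi(2^jx-k)$. For $j\in\mathbb Z$, let $\mathcal D_j$ index the wavelets of level $j$. For $f=\sum_If_I\psi_I$, $0<p<\infty$ and $s=d/p$, the Besov seminorm is, as in [8],
$$|f|_{B^s_{p,q}}=\Big\|\Big\{\Big(\sum_{I\in\mathcal D_j}|f_I|^p\Big)^{1/p}\Big\}_{j\in\mathbb Z}\Big\|_{\ell^q}.$$
The wavelet series converges uniformly when this quantity is finite for some $q\le1$.

**Corollary 9.** *Let $0<p<\infty$, $s=d/p$ and $q=\min(p,1)$. For approximation of $f=\sum_If_I\psi_I$ on $\mathbb R^d$ by Gaussians, or by Poisson kernels, with free centers and widths,*
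$$E_n(f)\le C_{d,p}\,n^{-s/d}\,|f|_{B^s_{p,q}}.$$

**Proof:** The Fourier transform of each mother wavelet $\psi$ is smooth and has compact support away from the origin. Hence $\psi=P_2\Psi$ for a Schwartz function $\Psi$.

Suppose $p\ge1$. By scaling, the part of $f$ at level $j$ is $P_{\sigma_j}\lambda_j$, where $\sigma_j=2^{1-j\beta}$ and $\lambda_j=\sum_{I\in\mathcal D_j}f_I\Psi_I$. We have
$$M(\sigma_j)=C2^{jd},\qquad\|\lambda_j\|_{L^p}\le C2^{-jd/p}\Big(\sum_{I\in\mathcal D_j}|f_I|^p\Big)^{1/p}.$$
Lemma 6 now gives the result.

Suppose $p<1$. We distribute terms among the wavelets as in [4, 8], but measure the error in $F_K$. The map $t\mapsto\Psi(t)K_1(\cdot,t)$ is a Schwartz function with values in $L^1(\mathbb R^d)$. By Poisson summation and rapid decay,
$$\Big\|P_1\Psi-\eta^d\sum_{t\in\eta\mathbb Z^d,\ |t|\le1/\eta}\Psi(t)K_1(\cdot,t)\Big\|_{L^1}=O(\eta^r)\qquad(\eta\to0)$$
for every $r$. The sum has $O(\eta^{-2d})$ terms, and $P_1$ maps $L^1$ boundedly into $F_K$. So for each $k\ge0$ there is a $k$-term sum $g_k$ with
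$$\|\psi-g_k\|_{F_K}\le C(k+1)^{1-1/p}.$$
The norm of $F_K$ is invariant under translations and dilations, so the same holds for every $\psi_I$.

Normalize $\sum_I|f_I|^p=1$ and spend $\lfloor n|f_I|^p\rfloor$ terms on $\psi_I$. This uses at most $n$ terms and leaves a remainder of $F_K$ norm at most
$$C\sum_{f_I\ne0}|f_I|\,(n|f_I|^p)^{1-1/p}=Cn^{1-1/p}.$$
Theorem 4, applied to the remainder, gives $E_{2n}(f)\le Cn^{-1/p}$. Since $E_n$ is nonincreasing and $\|f\|_\infty\le C$, the corollary follows. ■

**Remark.** Uniform endpoint estimates of this kind are known for refinable generators [3] and for rational functions of one variable [23].

The harmonic extension of a Poisson kernel to the upper half-space of $\mathbb R^{d+1}$ is a multiple of a derivative of a Newtonian kernel with its pole below the boundary. It is therefore a uniform limit of combinations of two Newtonian kernels. By Corollary 9, the harmonic extension of $f$ is approximated uniformly by $2n$ Newtonian kernels at the rate $n^{-s/d}$. This is a sup-norm counterpart, on a half-space, of the Hardy space and BMO estimates of Ivanov and Petrushev on the ball [11, 12].

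**Proposition 10.** *For the Gaussian kernel on $\mathbb R^d$, the order $1/n$ in Theorem 4 and the order $n^{-1/p}$ in Theorem 7 are optimal over the respective unit balls. The estimate of Corollary 9 fails for Gaussians if $q>\min(p,1)$.*

**Proof:** A nonzero combination of $n$ univariate Gaussians with distinct variances has at most $2n-2$ zeros [14]. By perturbation, any combination of $n$ Gaussians on $\mathbb R^d$ changes sign at most $2n-2$ times along a line. Hence $E_n(f)\ge1$ whenever $f$ takes the values $\pm1$ alternately at $2n$ points of a line.

Let $\chi$ be smooth and supported in the unit ball, with $\chi(0)=1$. Let $\mathbf e$ be a unit vector, and put
$$f=\sum_{i=1}^{2n}(-1)^i\chi(\cdot-3i\mathbf e).$$
Then $E_n(f)\ge1$. Since $(I-\Delta)^{s/2}\chi$ is a Schwartz function, $\lambda=(I-\Delta)^{s/2}f$ is bounded independently of $n$ and has $L^1$ norm $O(n)$. Its $L^p$ and $L^{p,1}$ norms are therefore $O(n^{1/p})$. Taking $s>d$ also shows that $\|f\|_{F_K}=O(n)$. This proves the first assertion.

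The level $j$ wavelet coefficients of $\chi(2^i(\cdot-y))$ have $\ell^p$ norm $O(2^{-|i-j|})$, uniformly in $y$. This follows from the decay and the vanishing moments of the wavelets. Hence a signed sum of such functions, one for each $i=1,\dots,N$, has $B^s_{p,q}$ seminorm $O(N^{1/q})$.

If $q>p$, take $\sum_{i=1}^{2n}(-1)^i\chi(2^i(\cdot-3i\mathbf e))$. It has $E_n\ge1$, whereas the estimate would give $O(n^{1/q-1/p})$.

If $q>1$, let $g=N^{-1}\sum_{i=1}^N\chi(2^i\,\cdot)$. Then $g-g(\cdot-3\mathbf e)$ has $E_1\ge1$, while its seminorm is $O(N^{1/q-1})$ and tends to zero. ■

## 5. Conclusion

For doubly substochastic heat kernels, the capacity calculation in Girosi's method can be replaced by the single bound (1). That bound controls the $V_\gamma$ dimension, although it does not control the VC dimension. For large $\nu$, independent sampling is optimal in the worst case up to exponentially many terms. Repeated sampling of the rejected mass gives the order $1/n$, from which the Sobolev and Besov estimates follow.

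Some questions remain. The kernels of Theorem 5 are not symmetric, and we have not determined the best dependence on $\nu$ for symmetric kernels. We have also not located the exact exponential size of $n$ at which the two regimes meet. Finally, the coefficients in Theorem 4 have $O(\ln n)$ different magnitudes. We do not know whether, in this generality, the order $1/n$ is attainable with coefficients of one magnitude, as used in [5].
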